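# Uniform interpolation for extensions of the modal logics GL, KM, and iSL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gödel-Löb logic GL and intuitionistic strong Löb logic iSL have uniform interpolation. We study which of their extensions retain it, in three families: (1) the normal extensions of GL, where the property holds exactly when one fixed formula has a uniform interpolant, and exactly when the logic has Craig interpolation and a single axiom of a special form; (2) the extensions of the Kuznetsov-Muravitsky logic KM ⊇ iSL, which we also classify completely; and (3) the extensions of iSL with the finite model property, where a logic with uniform interpolation is determined by its variable-free theorems and the interpolant of one fixed formula. In each family exactly $\aleph_0$ logics have uniform interpolation. In the first two, these logics can be listed effectively, while continuum many others have Craig interpolation.

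## 1 Introduction

A Craig interpolant for a theorem $\varphi\to\xi$ may depend on both $\varphi$ and $\xi$. Uniform interpolation asks for an interpolant that depends only on one of the two formulas and on the variables to be removed. Thus each $\varphi$ should have a strongest $p$-free consequence $\exists p\varphi$ and a weakest $p$-free antecedent $\forall p\varphi$.

Pitts [15] proved this property for intuitionistic logic, and Shavrukov [17] for GL; see also [18, 1]. Férée, van der Giessen, van Gool and Shillito [5] gave verified constructions of uniform interpolants for K, GL and iSL. Visser and Litak [19] treated iSL semantically, and Férée and Shillito [6] treated its extension KM.

For some logics, interpolation is understood in all extensions at once. Exactly eight superintuitionistic logics have Craig interpolation [11], and all eight have uniform interpolation [7]. The classification of Craig interpolation above S4 was recently completed [16]. Above K there are continuum many logics with uniform interpolation, because variable-free axioms preserve it. Above GL, Maksimova found continuum many logics with Craig interpolation [13], and showed that interpolation fails for logics of infinite depth and finite width [12]. To our knowledge, the extensions of GL or iSL with uniform interpolation have been neither described nor counted.

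In this article we pass from GL and iSL to their extensions. Call a formula *shallow* if, for some $d$, each variable $q$ occurs in it only in the form $q\wedge\Box^d\bot$. In Section 4 we prove that a normal extension of GL has uniform interpolation if and only if it has Craig interpolation and is axiomatised by one shallow formula in two variables. Equivalently, one fixed formula has a right uniform interpolant. Section 5 classifies the extensions of KM, where one more family of axioms appears. Section 6 makes both classifications effective. In Section 7 we show that exactly $\aleph_0$ extensions of iSL have both uniform interpolation and the finite model property. We do not obtain a full classification above iSL.

Our method is semantic and uses bounded bisimulations, following [18, 7]. Every finite frame is obtained from a chain by repeatedly splitting a point in two. This goes back to de Jongh and Troelstra [8], and Darnière and Junker [4] used it to axiomatise model completions. We observe that a single uniform interpolant records which splittings a logic allows. The main work, in Section 3, shows that a formula of finite modal depth can forbid very few splittings far from the endpoints of a frame.

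## 2 Frames and uniform interpolation

This section fixes notation and proves three general lemmas. For the standard facts, see [2, 10, 19].

### 2.1 Logics and frames

Write $\boxdot\varphi:=\varphi\wedge\Box\varphi$ and $\bot_n:=\Box^n\bot$. The logic $L\oplus\Gamma$ is the closure of $L\cup\Gamma$ under modus ponens, necessitation and substitution, and is called an *$L$-logic*. We use three base logics:

- $\mathsf{GL}:=\mathsf K\oplus(\Box(\Box p\to p)\to\Box p)$;
- $\mathsf{iSL}$ is intuitionistic logic with the normal axiom and $(\Box p\to p)\to p$;
- $\mathsf{KM}:=\mathsf{iSL}\oplus(\Box p\to q\vee(q\to p))$.

A *frame* is a finite rooted poset $(W,\le)$ with a relation $R\subseteq{<}$ such that $x\le yRz\le w$ implies $xRw$. It is *strict* if $R={<}$. For GL-logics we use strict frames, and all subsets are *admissible* as values of variables. For iSL-logics we use all frames, and the upsets are admissible. The frames validating KM are the strict ones. A formula is *true* in a model if it holds at the root.

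An *$L$-frame* is a frame validating $L$. The logic $L$ has the *finite model property* (FMP) if it is complete for its frames. Both GL and iSL have the FMP.

A *morphism* is a p-morphism for both $\le$ and $R$, and a *cover* is a surjective morphism. It is an *$L$-cover* if its domain is an $L$-frame. The $L$-frames are closed under morphic images and under *cones* (point-generated subframes). When we pass to a cover, we replace subsets and valuations by their preimages and keep their names.

The *rank* of a point is the number of steps in a longest $R$-path starting there. So $\bot_n$ holds exactly at the ranks below $n$. Morphisms preserve rank, and the rank function is a cover onto a strict chain.

In a strict frame, $\Diamond a$ is the set of points that *see* a point of $a$, that is, have an $R$-successor in $a$. We put ${\downarrow}a:=a\cup\Diamond a$. We write $\ell(c)$ for the largest number of points in a chain in $c$. Preimages under covers commute with $\Diamond$, and preserve antichains and the value of $\ell$ on downsets.

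We use the following facts, in which $V$ is a finite set of variables.

**(F1) Diagrams.** Let $M$ be a $V$-model on $F$. Take a new variable $x_U$ with value $U$ for each admissible $U$. The Jankov diagram $\Delta_M$ is $\boxdot$ of the conjunction of the equivalences that record the operations on admissible sets and the values of the variables in $V$. It is true in a model on $D$ exactly when the valuation of these variables is pulled back along a morphism $D\to F$. That morphism is a cover exactly when $x_*:=x_{W\setminus\{\mathrm{root}\}}$ is false.

**(F2) Reduction.** Identifying the points that satisfy the same $V$-formulas gives a cover onto a *$V$-reduced* model. In a $V$-reduced model, every admissible set is defined by a $V$-formula.

**(F3) Twins.** Distinct points $x,x'$ are *twins* if they have the same $R$-successors, and the same $\le$-successors outside $\{x,x'\}$. Merging twins is a cover, and every cover is a composite of merges, up to isomorphism. Indeed, take a maximal point whose fibre has several elements. Then a maximal point of that fibre and a maximal point of the rest of the fibre are twins. In strict frames, twins are incomparable.

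**(F4) Finite rank.** If $L$ is a GL-logic or a KM-logic, then $L\oplus\bot_n$ is locally tabular. So a formula $\bot_n\to\varphi$ that is valid on all $L$-frames belongs to $L$. By Löb's rule, the strict chain whose root has rank $n$ is therefore an $L$-frame if and only if $\bot_n\notin L$.

**(F5) Translation.** On strict frames with upsets as values, each intuitionistic formula has the same truth set as a classical one. Conversely, for classical $\chi$, the formula $\boxdot\chi$ has the same truth set as an intuitionistic formula in the same variables. This follows by induction on modal depth, using conjunctive normal forms and $\Box\chi\leftrightarrow\Box{\boxdot}\chi$.

**(F6) Bounded bisimulation.** Models on strict frames that are $e$-bisimilar agree on classical formulas of modal depth at most $e$. We often compare models in the following two ways. First, suppose that on an upset the valuation is a given function of the rank, constant from rank $t$ on. Then points of this upset with ranks $m,m'$ are $e$-bisimilar if $m=m'$ or $m,m'\ge t+e$. Second, suppose that the valuation has a given constant value on a nonempty downset $c$, and that all points of $c$ see the same $e$-bisimulation types outside $c$. Then these types and $\ell(c)$ determine the type of the root: match points of $c$ by their rank within $c$.

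### 2.2 Uniform interpolation

**Definition 1.** A *right uniform interpolant* of $\varphi$ with respect to $p$ is a formula $\theta$ in the variables of $\varphi$ other than $p$ such that:

1. $\vdash_L\varphi\to\theta$;
2. $\vdash_L\varphi\to\xi$ implies $\vdash_L\theta\to\xi$ for every $p$-free $\xi$.

*Left* uniform interpolants are defined by reversing the implications. The logic has *uniform interpolation* if both always exist.

Let $p\notin V$ and let $\varphi$ be a $V\cup\{p\}$-formula. Right and left *$V$-interpolants* are defined in the same way, with $\theta$ and $\xi$ ranging over $V$-formulas. The logic has *restricted interpolants* if these always exist.

Uniform interpolation is equivalent to Craig interpolation together with restricted interpolants; compare the notion of coherence in [9]. We use the following known theorem.

**Theorem 1** ([17, 5, 19]). *GL and iSL have uniform interpolation, and their uniform interpolants are computable.*

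**Lemma 1.** *Let $L$ be a GL-logic or a KM-logic, and let $\theta$ be a right uniform interpolant of $\varphi$. A model $M$ on an $L$-frame satisfies $\theta$ if and only if some $L$-cover of $M$ satisfies $\varphi$ for some admissible value of $p$. The same holds for a right $V$-interpolant if $M$ is $V$-reduced.*

*Proof.* If such a cover exists, then it satisfies $\theta$, and so does $M$. Otherwise, let $n$ exceed the rank of the root. By (F1) and (F4), $L$ proves $\varphi\to(\bot_n\wedge\Delta_M\to x_*)$. So $\theta$ implies $\bot_n\wedge\Delta_M\to x_*$, which is false in $M$. For a $V$-interpolant, first replace each $x_U$ by a $V$-formula defining $U$. ∎

The $L$-frames *amalgamate* if any two $L$-covers $F_1\to F\leftarrow F_2$ can be completed to a commuting square of $L$-covers.

**Lemma 2.** *Let $L$ be a GL-logic or a KM-logic with the FMP and restricted interpolants. If the $L$-frames amalgamate, then $L$ has uniform interpolation.*

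*Proof.* Let $V$ consist of the variables of $\varphi$ other than $p$, and let $\xi$ be $p$-free. Let $M$ be a model on an $L$-frame, with $V$-reduction $M_0$.

Suppose that $\vdash_L\varphi\to\xi$ and that $M$ satisfies the right $V$-interpolant. Lemma 1 gives an $L$-cover $N\to M_0$ satisfying $\varphi$. On an amalgam of $N$ and $M$, take $p$ from $N$ and the other variables from $M$. Then $\varphi$ is true, so $\xi$ is true there and in $M$. By the FMP, the right $V$-interpolant is uniform.

Classically, left interpolants are dual. For a KM-logic, suppose that $\vdash_L\xi\to\varphi$, and that $M$ satisfies $\xi$ but not the left $V$-interpolant. Then $\Delta_{M_0}$, written as a $V$-formula, does not imply $\varphi$. So some model on an $L$-frame refutes $\varphi$ and covers a cone of $M_0$. That cone is also covered by a cone of $M$, which satisfies $\xi$. An amalgam satisfies $\xi$ and refutes $\varphi$, a contradiction. ∎

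**Definition 2.** A formula is *$d$-shallow* if it results from some formula by substituting $q\wedge\bot_d$ for every variable $q$. It is *shallow* if it is $d$-shallow for some $d$.

The next lemma is related to Maksimova's method of conservative formulas [2, Ch. 14].

**Lemma 3.** *Let $B$ be a GL-logic or an iSL-logic with the FMP and restricted interpolants. Let $\alpha$ be $d$-shallow, put $L=B\oplus\alpha$, and suppose that $L\oplus\bot_d$ is locally tabular. Then $L$ has the FMP and restricted interpolants.*

*Proof.* Fix $V$, and let $T$ be the set of instances of $\boxdot\alpha$ by $V$-formulas. By the deduction theorem, a $V$-formula is in $L$ exactly when finitely many members of $T$ imply it in $B$.

Choose a finite set $\Phi\supseteq V\cup\{\bot\}$ of $V$-formulas that is closed under the connectives up to equivalence in $L\oplus\bot_d$. This closure is expressed by finitely many equivalences $\eta$. Some finite conjunction $\beta$ of members of $T$ implies in $B$ all the formulas $\boxdot(\bot_d\to\eta)$. By induction, using $\bot_d\to\Box\bot_d$, each $V$-formula $\chi$ has a $\chi'\in\Phi$ with
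$$\vdash_B\beta\to\boxdot\big((\chi\wedge\bot_d)\leftrightarrow(\chi'\wedge\bot_d)\big).$$
Let $\alpha_V$ be the conjunction of $\beta$ and the instances of $\boxdot\alpha$ by members of $\Phi$. As $\alpha$ is $d$-shallow, $\alpha_V$ implies all of $T$. So for $V$-formulas $\varphi$, we have $\vdash_L\varphi$ if and only if $\vdash_B\alpha_V\to\varphi$.

If $\varphi\notin L$, some $V$-reduced model on a $B$-frame satisfies $\alpha_V$ and refutes $\varphi$. Its frame validates $\alpha$ by (F2), which proves the FMP. The right $V$-interpolant of $\varphi$ in $L$ is that of $\alpha_{V\cup\{p\}}\wedge\varphi$ in $B$. The left one is that of $\alpha_{V\cup\{p\}}\to\varphi$ in $B$. ∎

If $B$ contains GL or KM, local tabularity is automatic. We can then compute $\Phi$ in $\mathsf{GL}\oplus\bot_d$ or $\mathsf{KM}\oplus\bot_d$ and omit $\beta$, so $\alpha_V$ is computable.

## 3 Splitting points in strict frames

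In this section all frames are strict, and $L$ is a GL-logic or a KM-logic.

### 3.1 A test formula

A set $p$ *splits $a$ into $(b,c)$* if $\Diamond(a\cap p)=b$ and $\Diamond(a\setminus p)=c$. Define
$$\psi:=\boxdot\Big(\big(r\leftrightarrow\Box(v\wedge p\to u)\big)\wedge\big(s\leftrightarrow\Box(v\to p\vee u)\big)\Big).$$
Read classically or intuitionistically, $\psi$ says that $p$ splits $v\setminus u$ into the complements of $r$ and $s$.

*For the rest of this section, we assume that $\psi$ has a right uniform interpolant $\theta(u,v,r,s)$ in $L$ with respect to $p$.*

Let $b,c$ be downsets and $a$ a subset. In the KM case, require $a$ to be a difference of two upsets, as every antichain is. Then
$$u=W\setminus{\downarrow}a,\qquad v=u\cup a,\qquad r=W\setminus b,\qquad s=W\setminus c$$
is an admissible valuation. By (F5), the truth of $\theta$ under it is expressed by a classical formula $\Theta(a,b,c)$. By Lemma 1, in an $L$-frame,
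$$\Theta(a,b,c)\text{ is true}\iff\text{in some $L$-cover, an admissible set splits $a$ into $(b,c)$.}\tag{1}$$

Let $z\in F$, and let $b,c$ be nonempty downsets with union $\Diamond\{z\}$. The frame $F[z;b,c]$ is obtained by replacing $z$ by twins $x,x'$ whose sets of predecessors are $b$ and $c$. Every merge of twins has the form $F[z;b,c]\to F$.

**Lemma 4.** *Let $g:D\to F$ be a cover in which some set $p$ splits $g^{-1}(z)$ into $(b,c)$. Then $g$ factors through a cover $D\to F[z;b,c]$.*

*Proof.* Let $g'$ send $g^{-1}(z)\cap p$ to $x$ and $g^{-1}(z)\setminus p$ to $x'$, and agree with $g$ elsewhere. For $y\in D$, the sets $g'[R[y]]$ and $R[g'(y)]$ agree outside $\{x,x'\}$. Each contains $x$ exactly when $g(y)\in b$, and $x'$ exactly when $g(y)\in c$. So $g'$ is a morphism, and it preserves the root. ∎

**Lemma 5.** *The $L$-frames amalgamate.*

*Proof.* By (F3) and induction, we may assume that $F_1=F[z;b,c]$. There the upset ${\uparrow}x$ splits $\{x,x'\}$ into $(b,c)$. So $\Theta(\{z\},b,c)$ is true in $F$, and hence in $F_2$. Apply (1) to $F_2$, and then Lemma 4. ∎

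### 3.2 Splitting at large rank

**Definition 3.** Let $k\in\mathbb N\cup\{\infty\}$. A strict frame is a *$(k,d)$-frame* if $\ell({\downarrow}w)\le k$ for every point $w$ with two incomparable successors of rank at least $d$. Put
$$\lambda_d:=(p\to q\vee\bot_d)\vee(q\to p\vee\bot_d),\qquad \mathsf{KM}_{k,d}:=\mathsf{KM}\oplus\Box^k\lambda_d,\qquad\mathsf{KM}_{\infty,d}:=\mathsf{KM}.$$

The $(k,d)$-frames are exactly the $\mathsf{KM}_{k,d}$-frames.

In this subsection we also assume that no $\bot_n$ is in $L$, so that all chains are $L$-frames. Let $e$ be the modal depth of $\Theta$. Let $\kappa(t)\le\infty$ be least such that all $L$-frames are $(\kappa(t),t)$-frames. The function $\kappa$ is non-increasing. Fix $d>e$ and $k$ such that $\kappa(t)=k$ for all $t\ge d$. We will show that, at ranks from $d$ on, $L$ allows every splitting that yields a $(k,d)$-frame.

A *pattern* is a frame $P$ with nonempty downsets $b,c$ whose union is $P$. It is *good* if $\Theta(a,b,c)$ is true when a chain of $d+1$ points is put on top of $P$, and $a$ consists of the first of these points.

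**Lemma 6.** *Goodness is invariant under $e$-bisimilarity. If $a$ is an antichain of points of rank at least $d$ in any frame, and $(\Diamond a;b,c)$ is a pattern, then $\Theta(a,b,c)$ is true if and only if this pattern is good.*

*Proof.* It suffices to show that two such models with $e$-bisimilar patterns are $e$-bisimilar. The complement of ${\downarrow}a$ is an upset on which $a,b,c$ are false. Every point of ${\downarrow}a$ sees points of this upset of each rank below $d$. Every point of the pattern sees a point of $a$, and points of $a$ see only points outside ${\downarrow}a$.

So follow the given strategy while the play stays in the patterns. Answer a move to $a$ by any move to $a$. Answer a move to a point of rank $m$ outside ${\downarrow}a$ by such a point of rank $\min(m,e)$, and apply (F6). ∎

A *pair* $(a_1,a_2)$ consists of two disjoint nonempty sets whose union is an antichain. Its pattern is given by $b=\Diamond a_1$ and $c=\Diamond a_2$. The upset ${\uparrow}a_1$ splits $a_1\cup a_2$ into $(b,c)$. So (1) and Lemmas 4 and 6 give two rules.

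- **(G1)** In an $L$-frame, the pattern of a pair at ranks at least $d$ is good.
- **(G2)** If $z$ has rank at least $d$ in an $L$-frame $F$, and $(\Diamond\{z\};b,c)$ is good, then $F[z;b,c]$ is an $L$-frame.

The next lemma produces new pairs.

**Lemma 7.** *Let $F$ be an $L$-frame and $t\in\mathbb N$.*

1. *Let $c$ be a nonempty downset whose points have rank greater than $t+d$. Some $L$-cover has a set $q$, at ranks at least $t$, with $q\cap c=\emptyset$ and $\Diamond q=c$.*
2. *Let $(a_1,a_2)$ be a pair at ranks greater than $t+d$. Some $L$-cover has a pair $(q,a_2)$, at ranks at least $t$, with $\Diamond q={\downarrow}a_1$.*

*Proof.* For the first part, let $a$ be the set of points outside $c$ of rank at least $t$. Let $b$ be the set of all points of rank greater than $t$. For comparison, take a chain with exactly $\ell(c)$ points of rank greater than $t+d$. Let these points form its set $c$, and define $a,b$ in the same way.

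In the chain, the upset of ranks below $t+d$ splits $a$ into $(b,c)$, so $\Theta(a,b,c)$ is true. In both models the valuation outside $c$ depends only on rank, and is constant from rank $t+1$ on. Every point of $c$ sees points outside $c$ of every rank up to $t+d$. By (F6) the two models are $e$-bisimilar. Apply (1) to $F$ and take $q=a\setminus p$.

For the second part, apply the first to ${\downarrow}a_1$, and keep only the points of $q$ that lie above a point of $a_1$. We still have $\Diamond q={\downarrow}a_1$. The set $q$ is an antichain, since it is disjoint from $\Diamond q$. No point of $q$ is equal to or below a point of $a_2$, since $a_1\cup a_2$ is an antichain. No point of $q$ is above a point of $a_2$, since $a_2\cap{\downarrow}a_1=\emptyset$. ∎

We call the operation in the second part *growing* the first component. Up to bisimilarity, it adds to the pattern one new point of $b\setminus c$, above exactly the old points of $b$. The second component can be grown symmetrically. Any given number of growth steps is possible if we start at large enough ranks.

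Let $Y(j,m,m')$ be the pattern consisting of a stem of $j$ points in $b\cap c$ followed by two chains, one of $m$ points in $b\setminus c$ and one of $m'$ points in $c\setminus b$.

**Lemma 8.** *The pattern $Y(j,m,m')$ is good for all integers $1\le j\le k$ and $m,m'\ge0$.*

*Proof.* We first find $j'\ge j$ such that $Y(j',d,0)$ is good. Take $t$ so large that $d+1$ applications of Lemma 7, starting at ranks at least $t$, end at ranks at least $d$. As $\kappa(t)=k$, some $L$-frame has a point $w$ with $\ell({\downarrow}w)\ge j$ and two incomparable successors of rank at least $t$. Take $w$ maximal with these properties. The two successors then lie above, or equal, distinct immediate successors $y,y'$ of $w$. Both $y$ and $y'$ have rank at least $t$.

Apply Lemma 7(1) to ${\downarrow}w$, obtaining a cover $g$ and a set $q$. Lift a longest chain of ${\downarrow}w$, and choose $x\in q$ above its last point. By symmetry, assume that $g(x)\ne y$. No point of $g^{-1}(y)$ is below $x$, because $\Diamond q=g^{-1}({\downarrow}w)$. None is above $x$, because that would give $w<g(x)<y$. So $(g^{-1}(y),\{x\})$ is a pair. Its pattern has $c\subseteq b$ and $j':=\ell(c)\ge j$.

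Grow the first component $d$ times. Now every point of $c$ sees a chain of $d$ points in $b\setminus c$. By (F6), the pattern is $e$-bisimilar to $Y(j',d,0)$, which is therefore good by (G1).

Next take a chain with a point $z$ of large rank that has $j'+d$ predecessors. By (G2), split $z$ into $x$, above all these predecessors, and $x'$, above only the first $j'$. Pass to the cone that omits the first $j'-j$ points. The twins now have pattern $Y(j,d,0)$, so this is good too.

Split $x$ again with this pattern, obtaining a second point $x''$ above only the first $j$ points. The pair $(\{x'\},\{x''\})$ has pattern $Y(j,0,0)$. Grow its components $m$ and $m'$ times respectively, and apply (G1). ∎

**Lemma 9.** *Let $F$ be an $L$-frame and let $z$ have rank at least $d$. If $F'=F[z;b,c]$ is a $(k,d)$-frame, then it is an $L$-frame.*

*Proof.* Write $G^+$ for the frame $G$ with a chain of $d$ points put on top. We show by induction on size that $T^+$ is an $L$-frame for every tree $T$ that is a $(k,0)$-frame.

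This is clear for chains. Otherwise take a maximal branching point $w$, so that $j:=\ell({\downarrow}w)\le k$. Take two of the branches above $w$. They are chains, say with $n\ge n'$ points. Deleting the shorter one gives a tree $T_0$, and $T_0^+$ is an $L$-frame by induction. Restore the deleted branch by splitting the last $n'$ points of the longer one, in increasing order. For $0\le i<n'$, splitting number $i$ has pattern $Y(j,n-n'+i,i)$. Lemma 8 and (G2) show that $T^+$ is an $L$-frame.

Now let $G$ be the part of $F'$ of rank at least $d$. Let $T$ be the tree of paths that start at the root of $G$ and follow immediate successors. It is a $(k,0)$-frame, and $T^+$ covers $G^+$. So $G^+$ is an $L$-frame. The two points replacing $z$ form a pair in $G^+$ with pattern $(\Diamond\{z\};b,c)$. Apply (G1) and then (G2). ∎

### 3.3 Describing the frames

**Proposition 1.** *Let $L$ be a GL-logic or a KM-logic in which $\psi$ has a right uniform interpolant. There are $k\le\infty$, $d\in\mathbb N$ and a $d$-shallow formula $\alpha\in L$ in two variables such that the $L$-frames are exactly the $(k,d)$-frames validating $\alpha$.*

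*Proof.* If no $\bot_n$ is in $L$, take $k,d$ from Section 3.2. Otherwise take $k=\infty$, and let $d$ be least with $\bot_d\in L$. The formula
$$\theta\big(p\wedge q,\ p\vee q,\ \Box(p\to q),\ \Box(q\to p)\big)\tag{2}$$
is in $L$, because the same substitution turns $\psi$ into a theorem. Obtain $\alpha$ from (2) by substituting $p\wedge\bot_d$ and $q\wedge\bot_d$ for $p$ and $q$. If $\bot_d\in L$, add it as a conjunct.

Every $L$-frame is a $(k,d)$-frame validating $\alpha$. For the converse we use induction on the size of such a frame $F'$. If it is a chain, use (F4). Otherwise it has twins $x,x'$, so $F'=F[z;b,c]$. Both conditions pass to the image $F$, which is therefore an $L$-frame.

If $z$ has rank at least $d$, apply Lemma 9. If its rank is smaller, evaluate $\alpha$ in $F'$ at $p={\uparrow}x$ and $q={\uparrow}x'$. These sets lie inside $\bot_d$. The four arguments of $\theta$ are then preimages of admissible sets $u,v,r,s$ of $F$, where $v\setminus u=\{z\}$ and $r,s$ are the complements of $b,c$. So $\theta$ is true in $F$ under this valuation. By Lemmas 1 and 4, $F'$ is an image of an $L$-frame. ∎

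## 4 Classical provability logic GL

Classical valuations can alternate along a chain. This rules out finite values of $k$.

**Lemma 10.** *For a GL-logic, the value $k$ of Section 3.2 is $\infty$.*

*Proof.* Suppose that $k$ is finite, and put $n=e+1$. For $i=0,1$, let $M_i$ be the chain whose root has rank $d+2n+i+k+1$. Let $a$ consist of the ranks $d,d+2,\dots,d+2n$, let $b$ consist of the ranks greater than $d$, and let $c$ consist of the first $k+1$ points.

In $M_0$, the set of ranks below $d+2n$ splits $a$ into $(b,c)$. So $\Theta(a,b,c)$ is true there.

By induction on $m$, two points outside $c$ are $m$-bisimilar if their ranks have the same parity and exceed $d+2m$. Thus the extra point of $M_1$, of rank $d+2n+1$, is $e$-bisimilar to the point of rank $d+2n-1$. It follows that $M_0$ and $M_1$ are $e$-bisimilar.

By (1), some $L$-cover of $M_1$ has a set $p$ with $\Diamond(a\setminus p)=c$. Lift the first $k+2$ points of $M_1$ to a chain, and let $w<y$ be its last two points. As $w\in c$, it sees some $x\in a\setminus p$. As $y\notin c$, it does not see $x$. Also, $x$ has smaller rank than $y$. So $x$ and $y$ are incomparable successors of $w$ of rank at least $d$, while $\ell({\downarrow}w)\ge k+1$. This contradicts $\kappa(d)=k$. ∎

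**Theorem 2.** *For a normal extension $L$ of GL, the following are equivalent.*

1. *$L$ has uniform interpolation.*
2. *$\psi$ has a right uniform interpolant in $L$ with respect to $p$.*
3. *$L$ has Craig interpolation, and $L=\mathsf{GL}\oplus\alpha$ for a shallow formula $\alpha$ in two variables.*

*Every such logic has the FMP, is decidable, and has computable uniform interpolants.*

*Proof.* Clearly 1 implies 2. By Theorem 1 and Lemma 3, 3 implies 1.

Assume 2. By Proposition 1 and Lemma 10, there is a shallow $\alpha\in L$ in two variables such that $L':=\mathsf{GL}\oplus\alpha$ has the same frames as $L$. By Lemma 3, $L'$ has the FMP. Hence $L\subseteq L'$, and so $L=L'$. Lemmas 3, 5 and 2 now give uniform interpolation, and therefore also Craig interpolation.

Decidability follows from finite axiomatisability and the FMP. The interpolants are computed as in Lemma 3. ∎

## 5 Kuznetsov-Muravitsky logic KM

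Above KM, finite values of $k$ do occur. We first show that each $\mathsf{KM}_{k,d}$ can serve as the logic $B$ of Lemma 3.

### 5.1 The logics $\mathsf{KM}_{k,d}$

**Lemma 11.** *$\mathsf{KM}_{k,d}$ has the FMP.*

*Proof.* We use selective filtration of the canonical model. Its points are the prime theories, and $wRw'$ means that $\Box\chi\in w$ implies $\chi\in w'$.

The theorem $\chi\to\Box\chi$ shows that $wRw'$ implies $w\subseteq w'$. The KM axiom shows that $w\subsetneq w'$ implies $wRw'$. If $k$ is finite and $w$ ends an $R$-path of $k$ steps, then $w$ contains all instances of $\lambda_d$. Its prime extensions that omit $\bot_d$ then form a chain.

A theory that is maximal among those omitting $\chi$ is prime. It also contains $\Box\chi$, since otherwise it would contain $\Box\chi\to\chi$, and hence $\chi$. In particular, it is not $R$-reflexive.

Let $\varphi$ be a non-theorem, and let $\Sigma$ consist of the subformulas of $\varphi$ and $\bot_d$. Select a maximal theory omitting $\varphi$. For each selected $w$ and each $\chi\in\Sigma$ with $\Box\chi\notin w$, select an $R$-successor that is maximal omitting $\chi$. Each step adds a formula $\Box\chi$ with $\chi\in\Sigma$, so the process ends. The selected theories form a strict frame.

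By induction, a formula of $\Sigma$ holds at a selected theory exactly when it belongs to it. The only case needing comment is $\chi=\chi_1\to\chi_2\notin w$, when $w$ is not itself a counterexample. Then a proper extension of $w$ omits $\chi$, so $\Box\chi\notin w$. By maximality, the successor selected for $\chi$ contains $\chi_1$ and omits $\chi_2$.

Thus the model refutes $\varphi$. Its points of rank at least $d$ are those omitting $\bot_d$, so its frame is a $(k,d)$-frame. ∎

**Lemma 12.** *$\mathsf{KM}_{k,d}$ has restricted interpolants, computable uniformly in $k$ and $d$.*

*Proof.* Fix $d$ and $V$. A *$k$-model* is a model on a $(k,d)$-frame with upsets as values. For each classical $V\cup\{p\}$-formula $\chi$, we construct a classical $V$-formula $E_k\chi$. It will be true in a $k$-model exactly when that model is $V$-bisimilar to a $k$-model of $\chi$. By (F5) and Lemma 11, $\boxdot E_k\varphi$ and $\boxdot\neg E_k\neg\varphi$, with classical negation, then give the right and left $V$-interpolants of $\varphi$.

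*Case $k=\infty$.* Take the GL-interpolant $\exists p(\chi\wedge\boxdot(p\to\Box p))$, and apply Lemma 1.

*Case $k=0$.* There are finitely many bisimulation types of rank below $d$, and each is definable. So it suffices to treat models whose root has rank at least $d$.

In such a model the points of rank at least $d$ form a chain. The *colour* of one of these points consists of its true variables and the types of its successors of rank below $d$. Along the chain the first set increases and the second decreases. Hence each colour occupies one block, and the colours determine the order of the blocks. Up to bisimilarity, the model is thus determined by the numbers $n_\gamma$ of points of each colour $\gamma$. Each condition $n_\gamma\ge m$ is expressed by a classical formula.

Let $m_0$ be the modal depth of $\chi$. By duplicating or deleting points after the first in a block, we may change any $n_\gamma>m_0$ to any other value above $m_0$. This preserves the frame condition and the truth of $\chi$. So the vectors $(n_\gamma)$ of models of $\chi$ form a finite union of sets defined by conditions $n_\gamma=m$ or $n_\gamma\ge m$. These sets can be computed by inspecting models of bounded size. Forgetting $p$ adds up the $n_\gamma$ over disjoint groups of colours. The image is again such a union, so a $V$-formula defines it.

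*From $k$ to $k+1$.* A frame is a $(k+1,d)$-frame exactly when its proper cones are $(k,d)$-frames. Write $\chi$ as a disjunction of formulas $\pi\wedge\Box\chi_0\wedge\bigwedge_{i\ge1}\Diamond\chi_i$, where $\pi$ is a complete conjunction of literals. Since values are upsets, we may add the variables asserted by $\pi$ to $\chi_0$ as conjuncts. Replace each disjunct by
$$\pi|_V\wedge\Box E_k(\boxdot\chi_0)\wedge\bigwedge_{i\ge1}\Diamond E_k(\chi_i\wedge\boxdot\chi_0).$$
This formula holds in every $(k+1)$-model of the disjunct, and is invariant under $V$-bisimilarity.

Conversely, suppose that it holds in a $(k+1)$-model $M$. Choose a witnessing $k$-model for each proper cone of $M$, and one for each $i\ge1$. Put their disjoint union above a new root satisfying $\pi$. The result is a $(k+1)$-model of the disjunct that is $V$-bisimilar to $M$. ∎

### 5.2 Uniform interpolation above KM

**Lemma 13.** *An iSL-logic $L$ with uniform interpolation is the intersection of the logics $L\oplus\bot_n$.*

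*Proof.* Every variable-free formula is equivalent in iSL to $\top$ or to some $\bot_n$ [19, Theorem 2.4]. Let $\varphi\notin L$. Taking left interpolants for all its variables gives a variable-free non-theorem, so a formula equivalent to some $\bot_n\notin L$. If $\varphi\in L\oplus\bot_{n+1}$, then $L$ proves $\bot_{n+1}\to\varphi$, and hence $\bot_{n+1}\to\bot_n$. The strong Löb axiom gives $\bot_n\in L$, a contradiction. ∎

**Theorem 3.** *For an extension $L$ of KM, the following are equivalent.*

1. *$L$ has uniform interpolation.*
2. *$L$ has the FMP, and $\psi$ has a right uniform interpolant in $L$ with respect to $p$.*
3. *$L$ has Craig interpolation, and $L=\mathsf{KM}_{k,d}\oplus\alpha$ for some $k\le\infty$, some $d$, and a $d$-shallow formula $\alpha$ in two variables.*

*Every such logic is decidable and has computable uniform interpolants.*

*Proof.* By Lemma 13 and (F4), 1 implies 2. By Lemmas 11, 12 and 3, 3 implies 1.

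Assume 2, and take $k,d,\alpha$ from Proposition 1. The logics $L$ and $\mathsf{KM}_{k,d}\oplus\alpha$ have the same frames and both have the FMP, so they coincide. Lemmas 3, 5 and 2 give uniform interpolation, and hence 3. The last assertion follows as in Theorem 2. ∎

## 6 Listing the logics

The Craig interpolation condition in Theorems 2 and 3 can be replaced by a finite test.

**Theorem 4.** *Given $k$, $d$ and a $d$-shallow formula $\alpha$ in two variables, it is decidable whether $\mathsf{GL}\oplus\alpha$, respectively $\mathsf{KM}_{k,d}\oplus\alpha$, has uniform interpolation. So one can effectively list axioms for exactly the GL-logics and KM-logics with uniform interpolation.*

*Proof.* Let $L$ be the given logic. Put $V=\{u,v,r,s\}$ and $V'=V\cup\{q_1,q_2\}$. Compute the right $V$-interpolant $\theta$ and the right $V'$-interpolant $\theta'$ of $\psi$. We show that $L$ has uniform interpolation if and only if $\vdash_L\theta\to\theta'$, which is decidable. The condition is clearly necessary.

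Assume that it holds, and define $\Theta$ from $\theta$ as before. If an admissible set splits $a$ into $(b,c)$ in an $L$-frame, then $\Theta(a,b,c)$ is true. Conversely, suppose that $\Theta(a,b,c)$ is true. By Lemma 1, for any admissible values of $q_1,q_2$, the $V'$-reduction has an $L$-cover with such a splitting. In particular, $b\cup c=\Diamond a$.

*Claim.* If all points of $a$ have the same rank $h$, and $\Theta(a,b,c)$ is true in an $L$-frame $F$, then $a$ splits into $(b,c)$ in some $L$-cover of $F$.

As in Lemma 5, the claim for rank $h$ allows any merge at rank $h$ to be amalgamated with any $L$-cover. So the claim and Lemma 2 will finish the proof. We fix the rank of the root, and use downward induction on $h$, with a subsidiary induction on $|a|$. The cases where $a$, $b$ or $c$ is empty are trivial.

Suppose that $a=\{z\}$. We show that $F'=F[z;b,c]$ is an $L$-frame. The axioms of $L$ over GL or KM have two variables, so consider any two admissible sets $Q_1,Q_2$ of $F'$. Evaluate $q_1,q_2$ in $F$ as their images, and let $F_0$ be the $V'$-reduction. The point $z$ is alone in its fibre. By Lemma 4, $F_0[z;b,c]$ is an $L$-frame. It is covered by $F'$, and $Q_1,Q_2$ are preimages of admissible sets. So the axioms hold throughout $F'$ at these values.

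Suppose that $|a|>1$. Choose $z\in a$, and put $a_1=\{z\}$ and $a_2=a\setminus\{z\}$. Let $F_0$ be the $V'$-reduction for $q_1=q_2=W\setminus{\downarrow}z$, so that $a_1,a_2$ are unions of fibres. Take an $L$-cover $N\to F_0$ in which $p$ splits $a$ into $(b,c)$. Let $p$ split $a_i$ into $(b_i,c_i)$.

Identify the points of $N$ of rank at most $h$ that have the same image in $F_0$. This gives an $L$-frame $N_0$. The sets $b_i,c_i$ lie at ranks greater than $h$, so they descend to $N_0$, and $\Theta(a_i,b_i,c_i)$ is true there.

The cover $N_0\to F_0$ is a composite of merges at ranks greater than $h$. By the main induction, $N_0$ and $F$ have an amalgam $D$. Identify the points of $D$ of rank at most $h$ that have the same image in $F$. The map to $N_0$ survives, because $N_0\to F_0$ is injective at these ranks. Now $a_1$ has one point in $D$, and $a_2$ has $|a|-1$ points.

Split $a_1$ by the singleton case, which duplicates no other point. Then split $a_2$ by the subsidiary induction. Together these split $a$ into $(b_1\cup b_2,c_1\cup c_2)=(b,c)$. ∎

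**Corollary 1.** *Every $\mathsf{KM}_{k,d}$ has uniform interpolation. Among the GL-logics, and among the KM-logics, exactly $\aleph_0$ have uniform interpolation, and continuum many have Craig interpolation without uniform interpolation.*

*Proof.* We use axioms modelled on those of Maksimova [13]; for interpolation above KM see also [14]. The formula
$$\varepsilon_n:=\boxdot(\bot_{n+1}\to p\vee\bot_n)\vee\boxdot(p\wedge\bot_{n+1}\to\bot_n)$$
is valid on a frame exactly when at most one point has rank $n$. It is equivalent to a $d$-shallow formula for each $d>n$.

Given covers $F_1\to F\leftarrow F_2$ of strict frames, take the pairs $(x_1,x_2)$ with equal images, with $R$ defined componentwise. This is a strict frame, and its projections are covers. It validates $\varepsilon_n$ if $F_1$ and $F_2$ do. It is also a $(k,d)$-frame if they are: if a pair has $\ell({\downarrow}w)>k$, so do its components, and their successors of rank at least $d$ form chains.

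By Lemmas 2, 3, 11 and 12, uniform interpolation therefore holds for $\mathsf{KM}_{k,d}$. It also holds for $L_X:=B\oplus\{\varepsilon_n:n\in X\}$, where $B$ is GL or KM and $X$ is finite.

A chain with one point of rank $n$ doubled, other than the root, refutes $\varepsilon_n$ and no other $\varepsilon_m$. So the logics $L_X$ are distinct, and for infinite $X$ they are not finitely axiomatisable. In that case they lack uniform interpolation by Theorems 2 and 3. They still have Craig interpolation, as directed unions of logics that have it. The same theorems give the countable upper bound. ∎

In particular, uniform interpolation holds for $\mathsf{KM}_{0,0}$, the propositional logic of the topos of trees studied by Clouston and Goré [3].

## 7 Intuitionistic strong Löb iSL

We now allow frames that are not strict. Twins may then be comparable, and their predecessors must be recorded for both relations. Let $\sigma$ be the conjunction of
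$$\begin{array}{ll}
u\to p, & p\to v,\\
r_1\leftrightarrow v\vee(p\to u), & r_2\leftrightarrow v\vee(v\to p),\\
s_1\leftrightarrow\Box(p\to u), & s_2\leftrightarrow\Box(v\to p),\\
t_1\wedge v\wedge(p\to u)\to u,\quad & t_2\wedge v\to p\vee(p\to u),
\end{array}$$
and let $\tau:=\sigma\to p\vee o$, where $o$ is a further variable.

Let $F'\to F$ merge the twins $x,x'$ to $z$, and name them so that $x'\not\le x$. Define a valuation on $F'$ as follows.

- $u$ is the set of points $y$ with $y\not\le x$ and $y\not\le x'$. Put $p=u\cup\{x'\}$ and $v=u\cup\{x,x'\}$.
- $r_1,r_2,s_1,s_2$ have the values prescribed by $\sigma$.
- If $x<x'$, then $t_1$ is true everywhere and $t_2$ nowhere. Otherwise it is the other way round.
- $o$ holds at the points not sent to the root of $F$.

All these sets are upsets. The formula $p\to u$ fails exactly at the points $y\le x'$, and $v\to p$ fails exactly at the points $y\le x$. So $\sigma$ is true and $p\vee o$ is false. No variable other than $p$ separates $x$ from $x'$. The other variables therefore define a model $M$ on $F$, which depends only on the merge.

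**Lemma 14.** *Let $L$ be an iSL-logic with the FMP, and let $\rho$ be a left uniform interpolant of $\tau$ with respect to $p$. If $F$ is an $L$-frame, then $F'$ is an $L$-frame if and only if $\rho$ is false in $M$.*

*Proof.* If $F'$ is an $L$-frame, then it refutes $\rho$, since it refutes $\tau$. Hence so does $M$.

Conversely, suppose that $M$ refutes $\rho$. Then $\Delta_M\to\tau\notin L$. By the FMP and (F1), there is a morphism $g:D\to F$ from an $L$-frame, with a value of $p$ that makes $\sigma$ true and $p\vee o$ false. Let $g'$ send $p\setminus u$ to $x'$ and $v\setminus p$ to $x$, and agree with $g$ elsewhere.

To see that $g'$ is a morphism, fix $y\in D$. Since $g$ is a morphism, we need only check which of $x,x'$ are images of successors of $y$.

- The set $R[y]$ meets $p\setminus u$ iff $y\notin s_1$, iff $g'(y)Rx'$. The same argument with $s_2$ treats $x$.
- If $y\notin v$, then ${\uparrow}y$ meets $p\setminus u$ iff $y\notin r_1$, iff $g'(y)\le x'$. The same argument with $r_2$ treats $x$.
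- If $y\in u$, then $g'[{\uparrow}y]$ contains neither point. If $y\in p\setminus u$, it contains $x'$ and not $x$.
- If $y\in v\setminus p$, then $g'[{\uparrow}y]$ contains $x$. By the last two conjuncts of $\sigma$, it contains $x'$ exactly when $x<x'$.

As $p\vee o$ is false, $g'$ preserves the root. So $F'$ is an image of $D$. ∎

**Theorem 5.**

1. *An extension of iSL with the FMP and uniform interpolation is determined by the set of $n$ with $\bot_n\in L$ and any left uniform interpolant of $\tau$. Exactly $\aleph_0$ extensions of iSL have these two properties.*
2. *An extension $L$ of iSL with uniform interpolation has the FMP whenever all the logics $L\oplus\bot_n$ have it.*
3. *If $\alpha$ is $d$-shallow and $\mathsf{iSL}\oplus\alpha\oplus\bot_d$ is locally tabular, then $\mathsf{iSL}\oplus\alpha$ has the FMP, and it has uniform interpolation if and only if it has Craig interpolation.*

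*Proof.* By the FMP, the formulas $\bot_n\in L$ determine which strict chains are $L$-frames. Every other frame has twins, by (F3) applied to the rank function. So Lemma 14 determines all the $L$-frames by induction on size, and these determine $L$. The set of $n$ with $\bot_n\in L$ is upward closed, so there are only countably many choices for the data. Corollary 1 supplies infinitely many such logics.

The second part follows from Lemma 13, and the third from Theorem 1 and Lemma 3. ∎

## 8 Conclusion and future work

We have classified the extensions of GL and of KM with uniform interpolation. They are finitely axiomatisable and decidable, their interpolants are computable, and they can be listed effectively.

For iSL our result is weaker in two ways. Theorem 5 counts only logics with the FMP, and we do not know whether uniform interpolation implies the FMP for every extension of iSL. By Lemma 13, it would suffice to prove this for logics containing some $\bot_n$. We also have no analogue of Lemma 9 for frames that are not strict, which a full classification by this method would need.

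The proofs above have not been mechanised. For GL, the test in Theorem 4 reduces to computing two GL-interpolants and deciding one GL-implication, so it could be built on the verified programs of [5].
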